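\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\numberwithin{equation}{section}

\def\bR{{\mathbb R}}
\def\bE{{\mathbb E}}
\def\bP{{\mathbb P}}
\def\cA{{\mathcal A}}
\def\cB{{\mathcal B}}
\def\cE{{\mathcal E}}
\def\cG{{\mathcal G}}
\def\cI{{\mathcal I}}
\def\cK{{\mathcal K}}
\def\md{{\mathrm d}}
\def\ts{\theta^\star}
\def\tn{\theta^\star_n}
\def\td{\theta^\dagger}
\renewcommand\qedsymbol{$\blacksquare$}

\newtheorem{thm}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{prop}{Proposition}
\newtheorem{lem}{Lemma}
\newtheorem{assmp}{Assumption}
\theoremstyle{definition}
\newtheorem{rem}{Remark}

\begin{document}

\title{The largest marginal likelihood selects the wrong sampler\\ in parallel sequential Monte Carlo optimization}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
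The parallel sequential Monte Carlo optimizer of Akyildiz, Crisan and M\'iguez minimizes a sum of $n$ functions of $d$ variables. It runs $M$ jittered samplers with $N$ particles, each on its own random ordering of the sum, and reports the estimate of the sampler with the largest marginal likelihood. We determine what this rule selects when $n$ grows faster than $\log N$ and at most like a small power of $N$. For smooth nondegenerate costs there is a critical number of samplers, $M_c=(Nn^d)^{\gamma/2}$, where $\gamma$ is a Cram\'er exponent of the cost. One sampler fails with probability $M_c^{-1+o(1)}$. Below $M_c$, the rule multiplies this probability by $M$, as would a deliberate search for a failed sampler. Above $M_c$, the algorithm is inconsistent: its output converges in law to an equal mixture of the global minimizer and an explicit second point, which can be the global maximizer of a convex quadratic cost. Selecting the \emph{smallest} marginal likelihood is consistent for any polynomial number of samplers and, for fixed $M$, attains the best error exponent of any selection rule.
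\end{abstract}

\section{Introduction}

Fitting a model to $n$ observations often amounts to solving
\begin{align}\label{eq:cost}
\min_{\theta\in\Theta} f(\theta),\qquad f(\theta)=\sum_{i=1}^n f_i(\theta),
\end{align}
over a compact set $\Theta\subset\bR^d$. The parallel sequential Monte Carlo optimizer (PSMCO) of \citet{acm} does so without gradients. Each of $M$ workers shuffles the components $f_i$ and passes over them once with a sequential Monte Carlo (SMC) sampler, whose $N$ particles are refreshed by the jittering kernel of \citet{cm}. The worker with the largest estimated marginal likelihood is regarded as the best one and supplies the answer.

The existing theory concerns one sampler at a time. \citet{acm} prove that every worker converges as $N\to\infty$ with $n$ fixed. The constants in their proof grow geometrically with the number of mini-batches, so for a fixed batch size the bounds are informative only when $n=O(\log N)$. They warn in a footnote that a larger marginal likelihood need not mean a better estimate, but do not analyze the selection step. \citet{gd} and \citet{cgad} prove consistency of the exact filter for related schemes with vanishing artificial dynamics, which involve no selection among samplers.

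For parallel SMC in general, the available results support giving more weight to runs with a large marginal likelihood \citep{verge,wlh}. In particular, \citet{liang} obtain a mean squared error $\mathcal O(1/(MN))$ for independent samplers weighted in this way. There, all runs target one fixed sequence of distributions using invariant kernels. The PSMCO differs in two respects: its workers see the data in different orders, and jittering does not preserve the target.

In this paper, we ask which worker the PSMCO actually selects. The question has a special character because subsampling is done without replacement. At the end of the pass, the marginal likelihood that the workers are estimating is the same number for all of them, and so the largest estimate is the one with the largest upward error. We show that these errors are closely tied to failures of the optimizer. A jittered sampler fits a change-point model, and it obtains a large marginal likelihood when its shuffle happens to contain a spurious change point.

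We work in the range $\log N\ll n\le N^a$, for a small constant $a>0$, which begins where the existing guarantee ends. We identify a critical number of workers $M_c$ and a point $\td\in\Theta$, which we call the \emph{decoy}, and prove three results for the actual particle algorithm.
\begin{enumerate}
\item Below $M_c$, the PSMCO fails with probability $M\cdot M_c^{-1+o(1)}$. No selection rule has a worse exponent (Theorem~\ref{thm:sub}).
\item Above $M_c$, it returns the decoy with limiting probability exactly $1/2$, although the fraction of workers that fail tends to zero (Theorem~\ref{thm:super}). Drawing a worker in proportion to its marginal likelihood can fail in the same way (Corollary~\ref{cor:rand}).
\item The worker with the smallest marginal likelihood is consistent for every polynomial $M$. For fixed $M$ it fails with probability $M_c^{-M+o(1)}$, and no selection rule has a better exponent (Theorem~\ref{thm:min}).
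\end{enumerate}
To our knowledge, these are the first results on the law of the selected worker.

Several ingredients have earlier sources. The exact jittered recursion is a version of the fixed-share algorithm \citep{hw}, whose interpretation as a mixture over switching paths is well known \citep{kr}. The role of Cram\'er exponents and tilted laws for high-scoring segments of a random sequence is classical \citep{dk}. Our exponent $\gamma$ is the best constant in the central condition of \citet{erven}, and a different failure of evidence-based selection under misspecification is described by \citet{gvo}.

Section~\ref{sec:cp} relates jittering to change points and Section~\ref{sec:alg} specifies the algorithm. The results are stated in Section~\ref{sec:an} and applied to least squares in Section~\ref{sec:ex}. Section~\ref{sec:conc} concludes, and the Appendix contains the proofs.

\subsection*{Notation}

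We write $[n]=\{1,\dots,n\}$, $(\varphi,\pi)=\int\varphi\,\md\pi$ and $\|\varphi\|_\infty=\sup_\Theta|\varphi|$. The search space $\Theta$ is a compact box with nonempty interior and $\pi_0$ is the uniform probability measure on it. Densities are taken with respect to $\pi_0$, and a measure and its density share one symbol. The open ball in $\Theta$ with centre $\theta$ and radius $r$ is $B(\theta,r)$. An event holds with high probability (w.h.p.) if its probability tends to one as $N\to\infty$, and $o_{\bP}(1)$ denotes a term that vanishes in probability.

\section{Jittering as change-point inference}\label{sec:cp}

Fix a mini-batch size $K$ and let $n=KT$. An \emph{order} is a partition $(\cI_1,\dots,\cI_T)$ of $[n]$ into a sequence of sets of size $K$. It defines the potentials
\begin{align*}
G_t(\theta)=\exp\Big(-\sum_{i\in\cI_t}f_i(\theta)\Big),\qquad t=1,\dots,T.
\end{align*}
Their product is $e^{-f}$ for every order, and the intended target is the density $\pi_T\propto e^{-f}$. The jittering kernel is
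\begin{align*}
\kappa(\md\theta|\theta')=(1-\epsilon)\,\delta_{\theta'}(\md\theta)+\epsilon\,\tau(\theta|\theta')\,\pi_0(\md\theta),\qquad \epsilon=N^{-1/2},
\end{align*}
which is the value of $\epsilon$ used in the experiments of \citet{acm}.

\begin{assmp}\label{as:kernel}
The transition density $\tau$ is symmetric and satisfies $\tau_-\le\tau\le\tau_+$ for constants $0<\tau_-\le\tau_+<\infty$.
\end{assmp}

A Gaussian step with covariance $\sigma^2I_d$, reflected at the faces of $\Theta$, is an example.

Let $(\vartheta_t)_{t=1}^T$ be the Markov chain with $\vartheta_1\sim\pi_0$ and kernel $\kappa$. A jittered sampler is a particle approximation of the number $\bar Z$ and the probability measure $\bar\pi$ given by
\begin{align*}
\bar Z=\bE\Big[\prod_{t=1}^TG_t(\vartheta_t)\Big],\qquad
(\varphi,\bar\pi)=\frac1{\bar Z}\,\bE\Big[\varphi(\vartheta_T)\prod_{t=1}^TG_t(\vartheta_t)\Big],
\end{align*}
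where the order is held fixed. These are the evidence and the filter of a model whose parameter changes at rate $\epsilon$. Unlike $\pi_T$, both depend on the order.

\begin{prop}\label{prop:basic}
Let Assumption~\ref{as:kernel} hold and set $\underline Z=(1-\epsilon)^{T-1}(e^{-f},\pi_0)$. For every order, $\bar Z\ge\underline Z$ and
\begin{align}\label{eq:tv}
\sup_{A}|\bar\pi(A)-\pi_T(A)|\le 1-\underline Z/\bar Z .
\end{align}
Moreover, $\bar Z$ is unchanged when the order is reversed.
\end{prop}
\begin{proof} See Appendix~\ref{ap:basic}. \end{proof}

The number $\underline Z$ does not depend on the order. By \eqref{eq:tv}, it is therefore a small evidence that certifies a good approximation of $\pi_T$. The invariance under reversal is the source of the probability $1/2$ in Theorem~\ref{thm:super}.

\section{The algorithm}\label{sec:alg}

The workers are independent. Worker $m\in[M]$ draws a uniformly random order and $N$ i.i.d.\ particles $\theta_0^{(i)}\sim\pi_0$. For $t=1,\dots,T$, it then
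\begin{enumerate}
\item draws $\hat\theta_t^{(i)}\sim\kappa(\cdot|\theta_{t-1}^{(i)})$, independently for $i\in[N]$;
\item forms the probability measure $\hat\pi_t^N\propto\sum_iG_t(\hat\theta_t^{(i)})\,\delta_{\hat\theta_t^{(i)}}$;
\item draws $\theta_t^{(1)},\dots,\theta_t^{(N)}$ i.i.d.\ from $\hat\pi_t^N$.
\end{enumerate}
Its marginal likelihood estimate is
\begin{align*}
Z^{(m),N}=\prod_{t=1}^T\Big(\frac1N\sum_{i=1}^NG_t(\hat\theta_t^{(i)})\Big).
\end{align*}
Its estimate $\theta^{(m),N}$ of the minimizer is a particle $\theta_T^{(i)}$ at which the kernel density estimator
\begin{align*}
\mathsf p^N(\theta)=\frac1{Nh^d}\sum_{i=1}^N\mathsf k\Big(\frac{\theta-\theta_T^{(i)}}h\Big),\qquad h=\big\lfloor N^{\frac1{2(d+1)}}\big\rfloor^{-1},
\end{align*}
is largest. Here $\mathsf k$ is the standard Gaussian kernel on $\bR^d$, and the bandwidth is that of \citet{acm}.

\subsection{Selecting a worker}

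We compare three outputs, with ties broken arbitrarily. The output $\theta^{\max}$ of the PSMCO is the estimate of the worker with the largest $Z^{(m),N}$. The output $\theta^{\min}$ is the estimate of the worker with the smallest $Z^{(m),N}$. Finally, $\theta^{\rm rand}$ is the estimate of a worker drawn with probability proportional to $Z^{(m),N}$.

\section{Analysis}\label{sec:an}

We let $n$ and $M$ depend on $N$, while $\Theta$, $K$ and $\tau$ stay fixed. The cost may have any number of local minima.

\begin{assmp}\label{as:cost}
We have $f_i=\ell(\cdot,y_i)$, where the $y_i$ are deterministic points of a compact metric space $\mathsf Y$ whose empirical distribution converges weakly to a law $\nu$ as $n\to\infty$. The function $\ell$ and its first two derivatives in $\theta$ are continuous on $\Theta\times\mathsf Y$. With $Y\sim\nu$, the function $F(\theta)=\bE[\ell(\theta,Y)]$ has a unique minimizer $\ts$. This point is interior to $\Theta$, and $H=\nabla^2F(\ts)$ is positive definite.
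\end{assmp}

Let $\Sigma$ be the covariance matrix of $\nabla\ell(\ts,Y)$, and define
\begin{align*}
\Phi(\lambda,\theta)=\bE\big[e^{\lambda(\ell(\ts,Y)-\ell(\theta,Y))}\big],\qquad
\gamma(\theta)=\sup\{\lambda\ge0:\Phi(\lambda,\theta)\le1\},\qquad
\gamma=\inf_{\theta\in\Theta}\gamma(\theta).
\end{align*}
The Cram\'er exponent $\gamma(\theta)\in(0,\infty]$ measures how hard it is for $\theta$ to outperform $\ts$ by chance on a run of observations. Note that $\gamma(\ts)=\infty$.

\begin{assmp}\label{as:decoy}
The infimum $\gamma$ is finite and is attained at a single point $\td$, the decoy. The matrix $H-\gamma\Sigma$ is positive definite.
\end{assmp}

\begin{rem}
The matrix condition is a nondegeneracy requirement. Suppose that $\Sigma\ne0$ and let $\gamma_0$ be the smallest $\lambda>0$ for which $H-\lambda\Sigma$ is singular. The Hessian of $\Phi(\lambda,\cdot)$ at $\ts$ is $-\lambda(H-\lambda\Sigma)$, so $\gamma\le\gamma_0$ always. The inequality is strict whenever $\Phi(\gamma_0,\cdot)$ has a nonzero third derivative at $\ts$ along a null vector of $H-\gamma_0\Sigma$, since it then exceeds $1$ somewhere. Assumption~\ref{as:decoy} does exclude an exactly specified negative log-likelihood, for which $\gamma(\theta)=1$ at every $\theta\neq\ts$. \hfill$\blacksquare$
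\end{rem}

The critical number of workers is
\begin{align*}
M_c=(Nn^d)^{\gamma/2}.
\end{align*}

\begin{assmp}\label{as:regime}
As $N\to\infty$, we have $n/\log N\to\infty$, $n\le N^a$ and $M=M_c^{b+o(1)}$ for some $b\in[0,\infty)$. Here $a>0$ is the constant in \eqref{eq:a}, which depends only on $\Theta$, $\ell$ and $\nu$.
\end{assmp}

Throughout this section, $r$ is any fixed number with $0<r<\|\td-\ts\|$. We say that an estimate \emph{fails} if its distance from $\ts$ exceeds $r$.

\begin{thm}\label{thm:sub}
If Assumptions~\ref{as:kernel}--\ref{as:regime} hold with $b<1$, then
\begin{align*}
\bP(\|\theta^{\max}-\ts\|>r)=M\cdot M_c^{-1+o(1)}.
\end{align*}
\end{thm}
\begin{proof} See Appendix~\ref{ap:sub}. \end{proof}

The case $M=1$ shows that a single worker fails with probability $M_c^{-1+o(1)}$. On the logarithmic scale, then, the PSMCO fails as often as there is a failed worker to be found. Above the critical size such a worker is present w.h.p., and we obtain the limit law of the output.

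\begin{thm}\label{thm:super}
If Assumptions~\ref{as:kernel}--\ref{as:regime} hold with $b>1$, then $\theta^{\max}$ converges in distribution to
\begin{align}\label{eq:half}
\tfrac12\delta_{\ts}+\tfrac12\delta_{\td}.
\end{align}
In particular, $\frac1n\big(\bE[f(\theta^{\max})]-\min_\Theta f\big)\to\frac12\big(F(\td)-F(\ts)\big)>0$.
\end{thm}
\begin{proof} See Appendix~\ref{ap:super}. \end{proof}

When $\gamma<1$, the marginal likelihoods are so heavy-tailed that the usual weighting of parallel samplers suffers from the same defect.

\begin{corollary}\label{cor:rand}
If Assumptions~\ref{as:kernel}--\ref{as:regime} hold with $\gamma<1$ and $b>1/(1-\gamma)$, then $\theta^{\rm rand}$ also converges in distribution to \eqref{eq:half}.
\end{corollary}
\begin{proof} See Appendix~\ref{ap:rand}. \end{proof}

Our last result shows that the opposite rule makes the best possible use of the workers.

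\begin{thm}\label{thm:min}
Let Assumptions~\ref{as:kernel}--\ref{as:regime} hold with any $b\ge0$, and let $m_0\ge1$ be a fixed integer. If $M\ge m_0$, then
\begin{align*}
\bP(\|\theta^{\min}-\ts\|>r)\le M_c^{-m_0+o(1)}.
\end{align*}
If $M=m_0$, then every rule that returns one of the workers' estimates, even a rule that knows $\ts$, fails with probability at least $M_c^{-m_0+o(1)}$.
\end{thm}
\begin{proof} See Appendix~\ref{ap:min}. \end{proof}

In particular, if $M\to\infty$, the failure probability of $\theta^{\min}$ decays faster than every power of $N$.

\subsection{Discussion}

The mechanism is as follows. Each change of the parameter costs a factor $\epsilon$ in the evidence. A misleading run of data in the middle of the order needs two changes to be exploited, whereas a run at either end needs only one. The largest evidence thus comes from a run of $\mathcal O(\log N)$ mini-batches at one end, and the most probable such run favours the decoy. If the run comes first, the sampler recovers. If it comes last, the sampler stops at $\td$. The evidence cannot distinguish these two cases.

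The failure is caused by combining independent shuffles with the selection rule. If all workers share one random order, the proof of the upper bound in Theorem~\ref{thm:sub} shows that they all succeed except with probability $M_c^{-1+o(1)}$. Independent shuffles can do much better than this, as \citet{acm} suggest, and Theorem~\ref{thm:min} shows how to obtain the gain with no extra evaluation of the cost.

Our results do not contradict the fixed-$n$ theorems of \citet{acm}. Nor do they cover the regime $n\gg N$ of the experiments in that paper. With few particles, a low marginal likelihood can also mean that a worker never found the minimum, and we make no claim for $\theta^{\min}$ in that case.

\section{A worked example}\label{sec:ex}

Consider the estimation of a proportion by least squares.

\begin{prop}\label{prop:ex}
Let $\ell(\theta,y)=\omega(\theta-y)^2$ with $\omega>0$, and let $y_i\in\{0,1\}$ have a limiting proportion $p\in(0,1/2)$ of ones. Let the interval $\Theta$ contain $1-p$ and have $p$ in its interior. Then Assumptions~\ref{as:cost} and~\ref{as:decoy} hold with
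\begin{align*}
\ts=p,\qquad \td=1-p,\qquad \gamma=\frac1{\omega(1-2p)}\log\frac{1-p}p .
\end{align*}
\end{prop}
\begin{proof} See Appendix~\ref{ap:ex}. \end{proof}

Above the critical size, the PSMCO therefore reports the proportion of zeros as often as the proportion of ones. For instance, take $p=1/5$, $\omega=10$ and $\Theta=[0,4/5]$. Then $\gamma=(\log4)/6<1/4$, and Theorem~\ref{thm:super} applies with only $M=\lceil(Nn)^{1/8}\rceil$ workers. The cost is a strictly convex quadratic, yet with probability tending to $1/2$ the output is close to its global maximizer $4/5$.

\section{Conclusions}\label{sec:conc}

We have determined the effect of the selection step of the PSMCO when $\log N\ll n\le N^a$. The largest marginal likelihood identifies the worker that has been most misled by its shuffle, and polynomially many workers suffice to make the algorithm inconsistent. The smallest marginal likelihood gives the optimal error exponent. It remains open what is selected when $n\gg N$, and what replaces the decoy when the Cram\'er exponent is constant, as it is for an exactly specified likelihood.

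\appendix
\section{Appendix}

\subsection{Proof of Proposition~\ref{prop:basic}}\label{ap:basic}

With probability $(1-\epsilon)^{T-1}$, no transition of $(\vartheta_t)$ uses $\tau$. For $\varphi\ge0$ this event contributes $\underline Z\,(\varphi,\pi_T)$ to $\bar Z\,(\varphi,\bar\pi)$. Hence $\bar Z\bar\pi\ge\underline Z\pi_T$ as measures, which gives both inequalities. Since $\tau$ is symmetric, the chain is stationary and reversible, which gives the last claim. \hfill$\blacksquare$

\subsection{Auxiliary results}

Assumptions~\ref{as:kernel}--\ref{as:regime} are in force up to the end of Appendix~\ref{ap:min}. Statements are for sufficiently large $N$, and $c,C$ are positive constants that may change between lines. Terms $o(\cdot)$ are deterministic and uniform in $\theta$ and in the order. In this subsection and in Appendix~\ref{ap:super}, $r>0$ is an arbitrary fixed radius. Set
\begin{align*}
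L=\tfrac12\log(Nn^d),\qquad\text{so that}\qquad M_c=e^{\gamma L}\quad\text{and}\quad L=o(n).
\end{align*}

\subsubsection{Exponents}

By compactness, empirical averages of jointly continuous functions of $(\theta,y)$ converge uniformly in $\theta$. Hence the minimizer $\tn$ of $f$ tends to $\ts$, and
\begin{align}\label{eq:quad}
cn\|\theta-\tn\|^2\le f(\theta)-f(\tn)\le Cn\|\theta-\tn\|^2,\qquad\theta\in\Theta.
\end{align}
For $J\subset[n]$, define
\begin{align*}
S(J,\theta)=\sum_{i\in J}\big(f_i(\tn)-f_i(\theta)\big),\qquad
\Phi_n(\lambda,\theta)=\frac1n\sum_{i=1}^ne^{\lambda S(\{i\},\theta)}.
\end{align*}
The function $S(J,\cdot)$ vanishes at $\tn$ and is $C|J|$-Lipschitz.

\begin{lem}\label{lem:exp}
For each fixed $\lambda\in(0,\gamma)$ we have $\Phi_n(\lambda,\cdot)\le1$ on $\Theta$. For each $r>0$ there are $\lambda_r>\gamma$ and $c_r>0$, depending only on $r,\Theta,\ell,\nu$, such that
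\begin{align*}
\Phi_n(\lambda_r,\cdot)\le1\ \text{ outside }B(\td,r),\qquad
\Phi_n(\gamma/2,\cdot)\le e^{-c_r}\ \text{ outside }B(\ts,r).
\end{align*}
\end{lem}
\begin{proof}
Choose $\lambda'>\gamma$ with $H-\lambda'\Sigma$ positive definite. The Hessian of $\Phi_n(\lambda',\cdot)$ converges uniformly to that of $\Phi(\lambda',\cdot)$, which is negative definite at $\ts$. So $\Phi_n(\lambda',\cdot)$ is concave on a fixed ball $B'$ around $\ts$. It has value $1$ and gradient $0$ at $\tn$, hence is at most $1$ on $B'$. By convexity in $\lambda$, we get $\Phi_n(\lambda,\cdot)\le1$ on $B'$ for all $\lambda\in[0,\lambda']$.

For $\theta\ne\ts$, strict convexity in $\lambda$ gives $\Phi(\lambda,\theta)<1$ whenever $0<\lambda<\gamma(\theta)$. Compactness and the uniform convergence $\Phi_n\to\Phi$ now give the first and third bounds. On the compact set $\Theta\setminus(B'\cup B(\td,r))$ we have $\Phi(\gamma,\cdot)<1$. This persists for some $\lambda_r\in(\gamma,\lambda']$, which gives the second bound.
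\end{proof}

Let $r_0=\|\td-\ts\|/2$ and $q=2d+3$. Fix $\beta\in(0,1/4)$ so small that
\begin{align}\label{eq:beta}
\lambda_{r_0}(1-\beta)\ge\gamma+3\beta,\qquad \gamma(\tfrac12-\beta)\ge4\beta .
\end{align}
The constant in Assumption~\ref{as:regime} is
\begin{align}\label{eq:a}
a=\min\Big\{\frac{\beta}{16q},\ \frac1{16(d+1)(d+2)}\Big\}.
\end{align}
In particular, $n^q\le e^{\beta L/8}$ and $\frac12\log N\le L\le\log N$.

\subsubsection{Expansion over paths}

A \emph{path with $j$ switches} splits the order into $j+1$ nonempty segments of consecutive mini-batches, with index sets $J_0,\dots,J_j$, and assigns values $\theta_0,\dots,\theta_j\in\Theta$ to them. Its \emph{gain} is $\sum_lS(J_l,\theta_l)$, and $\Gamma_j$ denotes the largest gain of such a path. With $\bar\epsilon=\epsilon/(1-\epsilon)$, let
\begin{align*}
\rho_j(\theta_j)=\bar\epsilon^{\,j}\sum_{J_0,\dots,J_j}\int\exp\Big(\sum_{l=0}^jS(J_l,\theta_l)\Big)\prod_{l=1}^j\tau(\theta_l|\theta_{l-1})\,\pi_0(\md\theta_{l-1}).
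\end{align*}
Put $\rho=\sum_{j=0}^{T-1}\rho_j$, $R_j=(\rho_j,\pi_0)$ and $R=(\rho,\pi_0)$. Expanding the kernels $\kappa$ gives
\begin{align*}
\bar Z=(1-\epsilon)^{T-1}e^{-f(\tn)}R,\qquad\bar\pi=\rho/R .
\end{align*}
The factor in front of $R$ is common to all workers. So is $\rho_0=e^{S([n],\cdot)}$, whose maximum is $1$. Thus
\begin{align}\label{eq:sup}
R_0\le1,\qquad\|\rho\|_\infty\ge\max\{1,R\}.
\end{align}
Let $\rho^{\le k}$ be the part of $\rho$ due to paths whose last segment has at most $k$ mini-batches. The Lipschitz bound on $S$ and Assumption~\ref{as:kernel} yield
\begin{align}\label{eq:harnack}
\rho^{\le k}(\theta)\le C\rho^{\le k}(\theta')\ \text{ if }\|\theta-\theta'\|\le1/k,
\qquad\text{hence}\qquad\|\rho^{\le k}\|_\infty\le Ck^d(\rho^{\le k},\pi_0).
\end{align}
A superscript $(m)$ indicates that a quantity is computed from the order of worker $m$.

\subsubsection{The particle approximation is accurate for every order}

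\begin{lem}\label{lem:part}
Let $\delta=N^{-1/(8(d+1))}$. There are a constant $c_0>0$ and an event $\cG$, whose conditional probability given the orders is at least $1-e^{-1/\delta}$, on which all workers satisfy
\begin{align}
e^{-\delta}\le Z^{(m),N}/\bar Z^{(m)}&\le e^{\delta},\label{eq:Z}\\
\sup_{B(\theta^{(m),N},\,r)}\rho^{(m)}&\ge c_0\|\rho^{(m)}\|_\infty\qquad\text{for each fixed }r>0.\label{eq:mode}
\end{align}
\end{lem}
\begin{proof}
Fix a worker and its order. Partition $\Theta$ into $h^{-d}$ congruent cells by cutting each side into $h^{-1}$ pieces. Let $\varphi$ be either $1$ or $1+h^{-d}\mathbf 1_Q$ for a cell $Q$. Define
\begin{align*}
\psi_{T+1}=\varphi,\qquad\psi_T=G_T\varphi,\qquad\psi_t(\theta)=G_t(\theta)\int\psi_{t+1}(\theta')\kappa(\md\theta'|\theta)\quad(t<T).
\end{align*}
For $t\le T$, let $\mu_t^N$ be the empirical measure of the $\hat\theta_t^{(i)}$. Let $\mu_{T+1}^N=\pi_T^N$ be that of the $\theta_T^{(i)}$. Given $\mu_1^N,\dots,\mu_{t-1}^N$, the measure $\mu_t^N$ consists of $N$ i.i.d.\ draws from a law $\mu_t$. Here $\mu_1=\pi_0$, $\mu_{T+1}=\hat\pi_T^N$, and otherwise $\mu_t=\int\kappa(\cdot|\theta)\hat\pi_{t-1}^N(\md\theta)$. For $t\ge2$ we have $(\psi_t,\mu_t)=(\psi_{t-1},\mu_{t-1}^N)/(G_{t-1},\mu_{t-1}^N)$, so the usual telescoping argument \citep{dm} gives
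\begin{align}\label{eq:tele}
\frac{Z^{(m),N}(\varphi,\pi_T^N)}{\bar Z\,(\varphi,\bar\pi)}=\prod_{t=1}^{T+1}\frac{(\psi_t,\mu_t^N)}{(\psi_t,\mu_t)}.
\end{align}

For $\varphi=1$, the argument for \eqref{eq:harnack}, applied to the first segment, shows that $\|\psi_t\|_\infty\le Cn^d(\psi_t,\pi_0)$. Also $\mu_t\ge\epsilon\tau_-\pi_0$ for $t\le T$. Every $\varphi$ under consideration lies between $1$ and $2h^{-d}$, and therefore
\begin{align*}
(\psi_t,\mu_t)\ge c\,\epsilon h^dn^{-d}\|\psi_t\|_\infty,\qquad t\le T+1 .
\end{align*}
By the multiplicative Chernoff bound, a factor in \eqref{eq:tele} differs from $1$ by more than $\delta/(2T+2)$ with probability at most
\begin{align*}
2\exp\big(-c\,\delta^2N\epsilon h^dn^{-d-2}\big)\le2\exp(-c\,\delta^{-3/2}).
\end{align*}
We used $N\epsilon h^d\ge\delta^{-4}$ and $n^{d+2}\le\delta^{-1/2}$. There are polynomially many workers, times and cells. Hence, on an event $\cG$ of the stated probability, all the ratios \eqref{eq:tele} lie in $[e^{-\delta},e^\delta]$. This proves \eqref{eq:Z}. Since $\|\bar\pi\|_\infty\ge1$, it also gives
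\begin{align}\label{eq:cells}
|\pi_T^N(Q)-\bar\pi(Q)|\le C\delta h^d\|\bar\pi\|_\infty\qquad\text{for every cell }Q.
\end{align}

The cells have diameter $O(h)=o(1/n)$. By \eqref{eq:harnack} with $k=T$ and by \eqref{eq:cells}, some cell has $\pi_T^N(Q)\ge ch^d\|\bar\pi\|_\infty$. Evaluating $\mathsf p^N$ at a particle in this cell shows that $\mathsf p^N(\theta^{(m),N})\ge c\|\bar\pi\|_\infty$. On the other hand, $\sum_Q\sup_{\theta'\in Q}\mathsf k((\theta-\theta')/h)\le C$ for every $\theta$, and cells not contained in $B(\theta,r)$ contribute $o(1)$ to $\mathsf p^N(\theta)$. So \eqref{eq:cells} gives
\begin{align*}
\mathsf p^N(\theta)\le C\sup_{B(\theta,r)}\bar\pi+o(1)\|\bar\pi\|_\infty .
\end{align*}
Taking $\theta=\theta^{(m),N}$ proves \eqref{eq:mode}.
\end{proof}

The complement of $\cG$ has probability smaller than any power of $N$, so it is negligible in all the estimates below.

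\subsubsection{Gains under a random order}

\begin{lem}\label{lem:gain}
Fix $\lambda\in(0,\gamma)$ and $r>0$. For all $u\in\bR$ and $j,k\ge1$:
\begin{enumerate}
\item[(a)] $\bP(\Gamma_j\ge u)\le n^{qj}e^{-\lambda u}$.
\item[(b)] The probability that some one-switch path with both values outside $B(\td,r)$ has gain at least $u$ is at most $n^qe^{-\lambda_ru}$.
\item[(c)] The probability that some one-switch path spending at least $k$ mini-batches at a value outside $B(\ts,r)$ has gain at least $u$ is at most $n^qe^{-\gamma u/2-c_rk}$.
\end{enumerate}
\end{lem}
\begin{proof}
Fix the switching times and the values. Then $(J_0,\dots,J_j)$ is a uniform partition of $[n]$ with prescribed sizes $n_0,\dots,n_j$. We claim that, for every $\lambda>0$,
\begin{align}\label{eq:partition}
\bE\exp\Big(\lambda\sum_lS(J_l,\theta_l)\Big)\le(n+1)^j\prod_l\Phi_n(\lambda,\theta_l)^{n_l}.
\end{align}
To see this, assign each $i\in[n]$ independently to block $l$ with probability $n_l/n$. The vector $(n_l)$ is the most probable of at most $(n+1)^j$ vectors of block sizes, as in the method of types \citep[Section~11.1]{ct}. Conditioning on it produces the uniform partition. With $\phi_l(i)=e^{\lambda S(\{i\},\theta_l)}/\Phi_n(\lambda,\theta_l)$, it follows that
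\begin{align*}
\bE\prod_l\prod_{i\in J_l}\phi_l(i)\le(n+1)^j\prod_{i=1}^n\sum_l\frac{n_l}n\phi_l(i)\le(n+1)^j .
\end{align*}
The last step is the AM--GM inequality, since each $\phi_l$ has average one. This proves \eqref{eq:partition}.

Every subset of $\Theta$ contains a $1/n$-net of itself with at most $Cn^d$ points. Moving the values of a path to such nets changes its gain by at most $C$, and there are at most $n^j$ choices of switching times. Now apply Markov's inequality, \eqref{eq:partition} and Lemma~\ref{lem:exp}, with exponents $\lambda$, $\lambda_r$ and $\gamma/2$ respectively. The resulting prefactor is $Cn^j(n+1)^j(Cn^d)^{j+1}\le n^{qj}$.
\end{proof}

Near the ends of the order we need sharp estimates. Let $X=\ell(\ts,Y)-\ell(\td,Y)$. Then $\bE X<0$ and $\bE e^{\gamma X}=1$, so $X$ takes both signs and $v=\bE[Xe^{\gamma X}]>0$. Fix a \emph{level} $x\ge1$ and put
\begin{align*}
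k_0=\lceil DL\rceil,\qquad D=\max\Big\{\frac{2(x+1)}v,\ \frac{\gamma x+3\beta}{c_{r_0}}\Big\},\qquad w=e^{(x-1-\beta/2)L}.
\end{align*}
Let $E_k$ be the union of the last $k$ mini-batches, and define
\begin{align*}
U(\theta)=\max_{1\le k\le k_0}S(E_k,\theta),\qquad U=\sup_{\theta\in\Theta} U(\theta),\qquad U_r=\sup_{\theta\notin B(\td,r)}U(\theta).
\end{align*}
Let $V$ and $V_r$ be the values of $U$ and $U_r$ for the reversed order. They have the same laws as $U$ and $U_r$.

\begin{lem}\label{lem:tail}
For fixed $z\in(0,x+1]$ and $r>0$,
\begin{align*}
\bP(U\ge zL)=e^{-\gamma zL+o(L)},\qquad\bP(U_r\ge zL)\le e^{-\lambda_rzL+o(L)}.
\end{align*}
\end{lem}
\begin{proof}
The expectation of a convex function of a sample sum is no larger without replacement than with replacement \citep[Theorem~4]{hoeffding}. Thus $\bE e^{\lambda S(E_k,\theta)}\le\Phi_n(\lambda,\theta)^{Kk}$. Both upper bounds follow from Lemma~\ref{lem:exp} and a union bound over $k\le k_0$ and a $1/L$-net, which has $O(L^{d+1})$ terms. For the first bound we let $\lambda\uparrow\gamma$.

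For the lower bound, Cram\'er's theorem \citep[Corollary~2.2.19]{dz} states that the sum of $j$ independent copies of $X$ is at least $jv$ with probability $e^{-\gamma vj+o(j)}$. Fix $\eta\in(0,v/2)$ and partition $\bR$ into intervals of length $\eta$ whose endpoints are not atoms of $X$. Finitely many intervals have positive probability, and the fraction of the numbers $S(\{i\},\td)$ in each converges to that probability. In $j=o(n)$ draws without replacement, every sequence of these intervals therefore has at least $(1-o(1))^j$ times its probability under independent sampling of $X$. Taking $j=Kk$ with $k=\lceil zL/(K(v-\eta))\rceil\le k_0$, we obtain
\begin{align*}
\bP(U\ge zL)\ge\bP\big(S(E_k,\td)\ge j(v-\eta)\big)\ge e^{-\gamma vj+o(L)}.
\end{align*}
Let $\eta\downarrow0$.
\end{proof}

The next lemma shows that only the two ends of the order matter.

\begin{lem}\label{lem:reg}
There is a set of \emph{regular} orders, whose complement has probability at most $e^{-(\gamma x+\beta)L}$, on which the following hold for each fixed $r>0$:
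\begin{align}
&\min\{U,V\}\le(x-\beta)L,\label{eq:S0}\\
&0\le R-R_0-R_1\le w,\qquad R_1=e^{\max\{U,V\}-L+o(L)}+O(w),\label{eq:S1}\\
&\rho\le e^{U-L+o(L)}+2w\quad\text{outside }B(\ts,r),\label{eq:S2}\\
&\rho\le1+e^{U_r-L+o(L)}+2w\quad\text{outside }B(\td,r),\quad\text{provided }U>(x-\beta)L.\label{eq:S3}
\end{align}
\end{lem}
\begin{proof}
Let $u_0=(x-\beta)L$. Call an order regular if
\begin{enumerate}
\item[(i)] $\Gamma_j\le u_0+(j-1)L/2$ for all $j\ge2$, and
\item[(ii)] every one-switch path with both segments longer than $k_0$ mini-batches has gain at most $u_0$.
\end{enumerate}
By \eqref{eq:beta} there is $\lambda\in(\gamma/2,\gamma)$ with $\lambda(x-\beta+1/2)\ge\gamma x+3\beta$. Since $\gamma\ge8\beta$, we also have $n^qe^{-\lambda L/2}\to0$. Summing Lemma~\ref{lem:gain}(a) over $j$ shows that (i) fails with probability at most $2n^{2q}e^{-(\gamma x+3\beta)L}$. A path violating (ii) either has both values outside $B(\td,r_0)$, or spends more than $k_0$ mini-batches at a value outside $B(\ts,r_0)$. By Lemma~\ref{lem:gain}(b,c), \eqref{eq:beta} and the choice of $D$, each case has probability at most $n^qe^{-(\gamma x+3\beta)L}$. The probability bound follows from $n^q\le e^{\beta L/8}$.

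If $U,V>u_0$, a two-switch path with middle value $\tn$ has gain $U+V>u_0+L/2$, contrary to (i). This proves \eqref{eq:S0}.

Write $\rho=\rho_0+\rho^{\rm start}+\rho^{\rm end}+\rho^{\rm rest}$. Here $\rho^{\rm start}$ and $\rho^{\rm end}$ collect the one-switch paths whose first, respectively last, segment has at most $k_0$ mini-batches. Since $\bar\epsilon\sim n^{d/2}e^{-L}$, the number $\chi=n\tau_+\bar\epsilon$ is at most $e^{-(1-\beta/8)L}$. On a regular order,
\begin{align}\label{eq:rest}
\|\rho^{\rm rest}\|_\infty\le\sum_{j\ge1}\chi^je^{u_0+(j-1)L/2}\le2\chi e^{u_0}\le w .
\end{align}

Now let $J$ be any set with $|J|=O(L)$. We have $S(J^c,\cdot)=S([n],\cdot)-S(J,\cdot)$ and $|S(J,\theta)|\le CL\|\theta-\tn\|$. Together with \eqref{eq:quad} and $L^2/n=o(L)$, this gives
\begin{align}\label{eq:long}
S(J^c,\theta)\le-cn\|\theta-\tn\|^2+o(L),\qquad(e^{S(J^c,\cdot)},\pi_0)=n^{-d/2}e^{o(L)}.
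\end{align}
For the lower bound on the integral, restrict it to $B(\tn,n^{-1/2})$. Integrating out the long segment, and using that $U(\cdot)$ is $O(L)$-Lipschitz, we find
\begin{align}\label{eq:end}
\rho^{\rm end}(\theta)=e^{U(\theta)-L+o(L)},\qquad(\rho^{\rm end},\pi_0)=e^{U-L+o(L)}.
\end{align}
By reversal, $(\rho^{\rm start},\pi_0)=e^{V-L+o(L)}$. With \eqref{eq:rest}, this proves \eqref{eq:S1}.

The first bound in \eqref{eq:long} also gives
\begin{align*}
\rho^{\rm start}(\theta)\le\chi\exp\big(V+o(L)-cn\|\theta-\tn\|^2\big).
\end{align*}
As $V=O(L)=o(n)$, we get $\rho_0+\rho^{\rm start}\le e^{-cn}\le w$ outside $B(\ts,r)$, and \eqref{eq:S2} follows from \eqref{eq:rest} and \eqref{eq:end}. Finally, if $U>u_0$ then $V\le u_0$, so $\|\rho^{\rm start}\|_\infty\le w$. This gives \eqref{eq:S3} in the same way.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:sub}}\label{ap:sub}

Use the level $x=1$, so that $w\to0$, and work on $\cG$.

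Fix $\zeta\in(0,1)$. If a worker has a regular order and $U<(1-\zeta)L$, then $\rho=o(1)$ outside $B(\ts,r/2)$ by \eqref{eq:S2}. By \eqref{eq:sup} and \eqref{eq:mode}, this worker does not fail. Lemmas~\ref{lem:tail} and~\ref{lem:reg} thus bound the probability that any worker fails by $Me^{-\gamma(1-\zeta)L+o(L)}$. Letting $\zeta\downarrow0$ gives the upper bound.

For the lower bound, choose $r'>0$ with $r+2r'<\|\td-\ts\|$. Take $\zeta\in(0,1)$ with $\gamma(1+\zeta)<\min\{\gamma+\beta,\lambda_{r'}\}$. Let $\cE_m$ be the event that all orders are regular, that worker $m$ has $U\ge(1+\zeta)L$ and $U_{r'}<L$, and that every other worker has $\max\{U,V\}<L$. These events are disjoint. The conditions on the other workers hold w.h.p.\ because $b<1$. By independence and Lemmas~\ref{lem:tail} and~\ref{lem:reg},
\begin{align*}
\bP(\cE_m)=e^{-\gamma(1+\zeta)L+o(L)}.
\end{align*}
On $\cE_m$, \eqref{eq:S1} gives $R^{(m)}\ge e^{\zeta L-o(L)}$, while $R\le e^{o(L)}$ for the other workers. So worker $m$ is selected, by \eqref{eq:Z}. By \eqref{eq:S3}, $\rho^{(m)}\le e^{o(L)}$ outside $B(\td,r')$. Then \eqref{eq:sup} and \eqref{eq:mode} place its estimate within $2r'$ of $\td$, so it fails. Sum over $m$ and let $\zeta\downarrow0$. \hfill$\blacksquare$

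\subsection{Proof of Theorem~\ref{thm:super}}\label{ap:super}

Use the level $x=b>1$, so that $M=e^{\gamma xL+o(L)}$. Let $\hat m$ be the smallest index that maximizes $R_1^{(m)}$. We first prove the limit law for worker $\hat m$, by symmetry. The Monte Carlo error has no such symmetry and could decide a near tie. We therefore go on to show that $\hat m$ wins by a margin that exceeds this error.

\subsubsection{The limit law for worker $\hat m$}\label{ap:ideal}

Fix $r>0$ and choose $x_r$ with $\max\{1,\gamma x/\lambda_r\}<x_r<x$. By Lemmas~\ref{lem:tail} and~\ref{lem:reg}, w.h.p.
\begin{align}\label{eq:all}
\text{all workers have regular orders and satisfy }\max\{U_r,V_r\}<x_rL .
\end{align}
Lemma~\ref{lem:tail} and independence give $\max_m\max\{U^{(m)},V^{(m)}\}=(x+o_{\bP}(1))L$. Hence, by \eqref{eq:S1}, both $\max_mR^{(m)}$ and $R_1^{(\hat m)}$ are of the form $e^{(x-1+o_{\bP}(1))L}$.

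Consider any random index $m$ such that
\begin{align}\label{eq:extreme}
R^{(m)}=e^{(x-1+o_{\bP}(1))L}.
\end{align}
This worker has $\max\{U,V\}=(x+o_{\bP}(1))L$ by \eqref{eq:S1}, so $U\ne V$ w.h.p.\ by \eqref{eq:S0}. If $U>V$, then \eqref{eq:S3} and \eqref{eq:all} show that $\rho/R$ is uniformly $o_{\bP}(1)$ outside $B(\td,r)$. If $V>U$, then \eqref{eq:S0} and \eqref{eq:S2} show the same outside $B(\ts,r)$. By \eqref{eq:sup} and \eqref{eq:mode}, w.h.p.
\begin{align}\label{eq:dich}
\|\theta^{(m),N}-\td\|\le2r\ \text{ if }U^{(m)}>V^{(m)},\qquad
\|\theta^{(m),N}-\ts\|\le2r\ \text{ if }V^{(m)}>U^{(m)}.
\end{align}

Reversing all $M$ orders preserves their joint law. It preserves each $R_1^{(m)}$, since $\tau$ is symmetric, and hence preserves $\hat m$. It exchanges $U$ and $V$. For $m=\hat m$, the two cases in \eqref{eq:dich} are thus equally probable. As $r$ is arbitrary, $\theta^{(\hat m),N}$ converges in distribution to \eqref{eq:half}.

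\subsubsection{Many swaps affect the evidence of the winner}

For $1\le k<T$, let $A_k$ be the contribution to $R_1$ of the paths with last segment $E_k$:
\begin{align}\label{eq:Ak}
A_k=\bar\epsilon\iint e^{S(E_k^c,\theta)+S(E_k,\theta')}\,\tau(\theta'|\theta)\,\pi_0(\md\theta)\pi_0(\md\theta').
\end{align}
Let $\cI'_k$ be the $k$-th mini-batch from the end. Swapping $\cI'_k$ and $\cI'_{k+1}$ changes $A_k$ to some value $A_k'$ and leaves all the other terms of $R_1=\sum_kA_k$ unchanged. It multiplies the integrand in \eqref{eq:Ak} by
\begin{align}\label{eq:swap}
e^{\Delta_k(\theta')-\Delta_k(\theta)},\qquad\Delta_k=S(\cI'_{k+1},\cdot)-S(\cI'_k,\cdot),\qquad\|\Delta_k\|_\infty\le C .
\end{align}

\begin{lem}\label{lem:swap}
For every $\alpha>0$ there is $c_1>0$ such that, w.h.p., worker $\hat m$ has at least $s=\lfloor c_1L\rfloor$ odd indices $k$ with $|A_k'-A_k|\ge e^{-\alpha L}R_1$.
\end{lem}
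\begin{proof}
We treat the case $U^{(\hat m)}>V^{(\hat m)}$ and find $s$ suitable indices of each parity. The other case then follows by reversal, which maps $k$ to $T-k$.

Since $X$ takes both signs and $L=o(n)$, there are $\eta_0,p_0>0$ with the following property. For $k=O(L)$, given $\cI'_1,\dots,\cI'_{k-1}$, we have $\Delta_k(\td)\ge2\eta_0$ with probability at least $p_0$. Call such an index $k$ \emph{good}. The functions $\Delta_k$ are uniformly Lipschitz and vanish at $\tn$. We can therefore fix $r$ so small that, for every good $k$,
\begin{align}\label{eq:good}
\Delta_k(\theta')-\Delta_k(\theta)\ge\eta_0\qquad\text{for }(\theta,\theta')\in B(\ts,r)\times B(\td,r).
\end{align}

Let $k^*\le k_0$ attain the maximum in the definition of $U^{(\hat m)}$. In the window $k^*<k\le k^*+\zeta L$ we have $\|S(E_k,\cdot)-S(E_{k^*},\cdot)\|_\infty\le C_1\zeta L$ for a constant $C_1$. Fix $\zeta>0$ with $3C_1\zeta<\min\{\alpha,x-x_r\}$. By \eqref{eq:long}, uniformly in this window,
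\begin{align*}
A_k\ge e^{(x-1-C_1\zeta+o_{\bP}(1))L}.
\end{align*}
By \eqref{eq:long} and \eqref{eq:all}, w.h.p.\ the part of \eqref{eq:Ak} outside $B(\ts,r)\times B(\td,r)$ is at most
\begin{align*}
e^{-cn}+e^{(x_r-1+C_1\zeta)L+o(L)}=o_{\bP}(1)A_k .
\end{align*}
Hence, by \eqref{eq:swap} and \eqref{eq:good}, w.h.p.\ every good $k$ in the window satisfies
\begin{align*}
A_k'-A_k\ge\tfrac12(e^{\eta_0}-1)A_k\ge e^{-\alpha L}R_1 .
\end{align*}

It remains to count the good indices. Fix a worker, a deterministic $k^*\le k_0$ and a parity, and condition on the last $k^*$ mini-batches. The number of good indices of that parity in the window stochastically dominates a binomial variable with parameters $\lfloor\zeta L/3\rfloor$ and $p_0$. With $c_1=p_0\zeta/6$, it is less than $s$ with probability at most $e^{-c_2L}$, for some $c_2>0$. The event $\sup_\theta S(E_{k^*},\theta)\ge(x-\zeta')L$ is determined by the conditioning, and has probability at most $e^{-\gamma(x-\zeta')L+o(L)}$ by Lemma~\ref{lem:tail}. The probability that both events occur for some worker, some $k^*$ and some parity is at most
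\begin{align*}
2Mk_0\,e^{-\gamma(x-\zeta')L-c_2L+o(L)}=e^{(\gamma\zeta'-c_2)L+o(L)}.
\end{align*}
This vanishes for small $\zeta'>0$. Since $U^{(\hat m)}\ge(x-\zeta')L$ w.h.p.\ in the case considered, the lemma follows.
\end{proof}

\subsubsection{There are no near ties}

The next argument is a double counting in the spirit of the treatment of the Littlewood--Offord problem by \citet{erdos}.

\begin{lem}\label{lem:gap}
For every $\alpha>0$, w.h.p.\ $R_1^{(\hat m)}\ge(1+e^{-\alpha L})R_1^{(m)}$ for all $m\ne\hat m$.
\end{lem}
\begin{proof}
For each worker, condition on the unordered pairs $\{\cI'_k,\cI'_{k+1}\}$ with $k<T$ odd. The orientations of the pairs are independent and uniform, and the orientation of pair $k$ affects only $A_k$. Therefore
\begin{align*}
R_1=\underline R+\sum_{k\text{ odd}}W_k\xi_k,\qquad W_k=|A_k'-A_k|.
\end{align*}
Here $\underline R$ and the $W_k$ are determined by the unordered pairs, and the $\xi_k\in\{0,1\}$ are independent fair bits that encode the orientations, by a fixed convention when $W_k=0$. By \eqref{eq:swap}, $cR_1\le\underline R\le R_1$. Let $\cK$ consist of the $s$ odd indices with the largest $W_k$, with $s$ as in Lemma~\ref{lem:swap} and ties broken by index. This set does not depend on the bits.

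Fix $\eta\in(0,1/2)$, and call a worker \emph{balanced} if $\sum_{k\in\cK}\xi_k\le(\frac12+\eta)s$. For $\zeta\in(0,\beta/2)$, Lemmas~\ref{lem:tail} and~\ref{lem:reg} give
\begin{align*}
\bP\big(\underline R\ge e^{(x-1-\zeta)L}\big)\le e^{-\gamma(x-\zeta)L+o(L)}.
\end{align*}
By Hoeffding's inequality for the bits, the expected number of unbalanced workers with $\underline R\ge e^{(x-1-\zeta)L}$ is at most $\exp(\gamma\zeta L-2\eta^2s+o(L))$. This vanishes for small $\zeta$, so worker $\hat m$ is balanced w.h.p.

All $M$-tuples of orders are equally probable. Let $\cA$ be the set of tuples in which worker $\hat m$ is balanced and has $W_k\ge e^{-\alpha L}R_1$ for every $k\in\cK$. By the preceding paragraph and Lemma~\ref{lem:swap}, $\bP(\cA)\to1$. Let $\cB$ be the set of tuples that satisfy the conclusion of the present lemma.

Starting from a tuple in $\cA$, change one bit $\xi_k$ of worker $\hat m$, with $k\in\cK$, from $0$ to $1$. There are at least $(\frac12-\eta)s$ ways to do this. Each multiplies $R_1^{(\hat m)}$ by at least $1+e^{-\alpha L}$, and so yields a tuple in $\cB$. In the new tuple the modified worker is the unique maximizer, its set $\cK$ is unchanged, and at most $(\frac12+\eta)s+1$ of its bits in $\cK$ equal $1$. Each tuple in $\cB$ is thus obtained at most that many times. Consequently,
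\begin{align*}
\bP(\cB)\ge\frac{(\frac12-\eta)s}{(\frac12+\eta)s+1}\,\bP(\cA).
\end{align*}
Let $N\to\infty$ and then $\eta\downarrow0$.
\end{proof}

To finish the proof of Theorem~\ref{thm:super}, take $0<\alpha<\min\{x-1,\ \beta/2,\ 1/(8(d+1))\}$. Then $\delta=o(e^{-\alpha L})$ and $1+w=o_{\bP}(1)\,e^{-\alpha L}R_1^{(\hat m)}$. By \eqref{eq:S1} and Lemma~\ref{lem:gap}, w.h.p.\ all $m\ne\hat m$ satisfy
\begin{align*}
R^{(m)}\le R_1^{(m)}+1+w\le\big(1-\tfrac12e^{-\alpha L}\big)R^{(\hat m)}<e^{-2\delta}R^{(\hat m)}.
\end{align*}
By \eqref{eq:Z}, the PSMCO selects worker $\hat m$ w.h.p., which proves \eqref{eq:half}. The claim about the expected cost follows because $f/n\to F$ uniformly. \hfill$\blacksquare$

\subsection{Proof of Corollary~\ref{cor:rand}}\label{ap:rand}

For every fixed $z>1$, Lemmas~\ref{lem:tail} and~\ref{lem:reg} at level $z$ give $\bP(R\ge e^{(z-1)L})\le e^{-\gamma zL+o(L)}$. Let $x=b$ and $\zeta\in(0,x-1)$. Applying this bound on a fine finite grid of values of $z$, we obtain
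\begin{align*}
\bE\sum_{m=1}^MR^{(m)}\mathbf 1\big\{R^{(m)}\le e^{(x-1-\zeta)L}\big\}
\le e^{\gamma xL+o(L)}+e^{(x-1-(1-\gamma)\zeta)L+o(L)}.
\end{align*}
Both exponents are smaller than $x-1$, the first because $x(1-\gamma)>1$. On the other hand, $\max_mR^{(m)}=e^{(x-1+o_{\bP}(1))L}$. By Markov's inequality, an index drawn with probability proportional to $R^{(m)}$ satisfies \eqref{eq:extreme}, and hence \eqref{eq:dich}. These drawing probabilities are invariant under reversal of all the orders, so the argument of Appendix~\ref{ap:ideal} gives the limit \eqref{eq:half}. By \eqref{eq:Z}, replacing $R^{(m)}$ with $Z^{(m),N}$ changes the law of the index by $O(\delta)$ in total variation on $\cG$. \hfill$\blacksquare$

\subsection{Proof of Theorem~\ref{thm:min}}\label{ap:min}

Use the level $x=1$ and work on $\cG$. Apply Lemma~\ref{lem:gain}(c) with $u=-L$ to paths whose first value is $\tn$, and use \eqref{eq:quad} for $k=T$. Since $M=e^{O(L)}$, there is a constant $D'$ such that, outside an event of probability at most $M_c^{-m_0}$, all workers satisfy
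\begin{align*}
S(E_k,\theta)\le-L\qquad\text{for all }k>D'L\text{ and }\theta\notin B(\ts,r/2).
\end{align*}
Assume that this holds, and put $k_1=\lfloor D'L\rfloor$. Comparing each path with the same path whose last value is replaced by $\tn$, we get
\begin{align}\label{eq:old}
\rho(\theta)-\rho^{\le k_1}(\theta)\le(\tau_+/\tau_-)\,e^{-L}\|\rho\|_\infty,\qquad\theta\notin B(\ts,r/2).
\end{align}

Suppose that the worker with the smallest marginal likelihood fails. By \eqref{eq:mode}, it has $\rho(\theta)\ge\frac12c_0\|\rho\|_\infty$ at some $\theta\notin B(\ts,r/2)$. By \eqref{eq:old} and \eqref{eq:sup}, $\rho^{\le k_1}(\theta)\ge c_0/4$. Since $k_1<T$, the function $\rho^{\le k_1}$ does not include $\rho_0$, and \eqref{eq:harnack} gives $R-R_0\ge cL^{-d}$ for this worker. Recall that $R_0\le1$ is common to all workers and that $\delta=o(L^{-d})$. By minimality and \eqref{eq:Z}, \emph{every} worker then satisfies
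\begin{align}\label{eq:everyone}
R^{(m)}\ge e^{-2\delta}(R_0+cL^{-d})\ge R_0+\tfrac12cL^{-d}.
\end{align}
By \eqref{eq:S1}, for each fixed $\zeta\in(0,1)$ this requires an irregular order or $\max\{U,V\}\ge(1-\zeta)L$. By Lemmas~\ref{lem:tail} and~\ref{lem:reg}, a given worker thus satisfies \eqref{eq:everyone} with probability at most $e^{-\gamma L+o(L)}$. The first $m_0$ orders are independent, which proves the upper bound.

If $M=m_0$, then Theorem~\ref{thm:sub} for a single worker and independence show that all workers fail with probability $M_c^{-m_0+o(1)}$. On that event every selection rule fails. \hfill$\blacksquare$

\subsection{Proof of Proposition~\ref{prop:ex}}\label{ap:ex}

Assumption~\ref{as:cost} holds with $\ts=p$ and $H=2\omega$, and we have $\Sigma=4\omega^2p(1-p)$. Let $\mathrm{KL}(u)$ be the relative entropy of the Bernoulli law with mean $u$ with respect to the one with mean $p$. By Taylor's formula,
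\begin{align*}
\phi(u):=\frac{\mathrm{KL}(u)}{(u-p)^2}=\int_0^1\frac{(1-t)\,\md t}{u_t(1-u_t)},\qquad u_t=p+t(u-p),
\end{align*}
where the integral also defines $\phi(p)$. This function is strictly convex, and direct differentiation gives $\phi'(1-p)=0$. Its unique minimum is therefore $\phi(1-p)=\frac1{1-2p}\log\frac{1-p}p$, a computation that goes back to \citet{hoeffding}.

Suppose that $\gamma(\theta)<\infty$. Tilting $\nu$ by $e^{\gamma(\theta)(\ell(p,y)-\ell(\theta,y))}$ gives a Bernoulli law with some mean $u\ne p$, and
\begin{align*}
\mathrm{KL}(u)=\gamma(\theta)\,\omega\big((u-p)^2-(u-\theta)^2\big).
\end{align*}
Hence $\omega\gamma(\theta)\ge\phi(u)\ge\phi(1-p)$, with equality throughout only if $\theta=u=1-p$. At $\theta=1-p$, the difference $\ell(p,y)-\ell(\theta,y)$ equals $\omega(1-2p)(2y-1)$, and substitution shows that equality does hold. This identifies $\td$ and $\gamma$. Finally, $\omega\gamma<\phi(p)=1/(2p(1-p))$, which is the condition $H-\gamma\Sigma>0$. \hfill$\blacksquare$

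\end{document}
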